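\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\IR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cQ}{\mathcal{Q}}

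\title{\Large\bf A Short Proof of the DEIM-CUR Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Sorensen--Embree bound
$\|\bA-\bC\bU\bR\|\le(\eta_p+\eta_q)\,\sigma_{k+1}$ for CUR factorizations.
The residual left by projecting $\bA$ onto some of its columns is zero in those columns.
By the Pythagorean theorem, its squared norm is therefore at most a fixed fraction of itself plus $\sigma_{k+1}^2$, and the bound follows by rearranging.
The proof uses no interpolant, oblique projector, or CS decomposition.
It covers every index selection with finite error constants, and applies unchanged to approximate singular vectors and to oversampling.
\end{abstract}

\section{Introduction}

This note concerns the accuracy of approximating $\bA\in\IR^{m\times n}$ by a product $\bC\bU\bR$, in which $\bC=\bA(:,\bq)$ holds $k$ columns of $\bA$, $\bR=\bA(\bp,:)$ holds $k$ rows, and $\bU=\bC^+\bA\bR^+$.
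Let $\bV\bS\bW^T$ be a singular value decomposition (SVD) of $\bA$ truncated after $k$ terms, and let $\sigma_{k+1}$ be the next singular value.
The main theorem of Sorensen and Embree~\cite[Thm.~4.1]{SE} states that
\begin{equation}\label{eq:SE}
 \|\bA-\bC\bU\bR\|\le(\eta_p+\eta_q)\,\sigma_{k+1},
 \qquad
 \eta_p\equiv\|\bV(\bp,:)^{-1}\|,\quad
 \eta_q\equiv\|\bW(\bq,:)^{-1}\|,
\end{equation}
whenever the two inverses exist.
In particular, it applies to the indices chosen by the Discrete Empirical Interpolation Method (DEIM)~\cite{CS}.

Unmarked norms are Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\bC^+$ is the Moore--Penrose pseudoinverse.
Submatrices are indexed as in MATLAB.

The substance of~(\ref{eq:SE}) lies in the one-sided estimate $\|\bA-\bC\bC^+\bA\|\le\eta_q\sigma_{k+1}$.
As Armstrong, Buzali, and Damle~\cite{ABD} point out, this estimate is equivalent to an inequality of Hong and Pan~\cite[Thm.~1.5]{HP} for rank-revealing QR factorizations.
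It can also be deduced from the structural bound of Halko, Martinsson, and Tropp~\cite[Thm.~9.1]{HMT}.
Sorensen and Embree prove it by comparing $\bC\bC^+\bA$ with an interpolant built from an oblique projector $\cQ$, and then citing the identity $\|\bI-\cQ\|=\|\cQ\|$~\cite{Szy}.
The shortest version of that argument known to us, and the closest precedent for this note, is due to Boutsidis, Drineas, and Magdon-Ismail~\cite[Lemma~3.1]{BDM}.
Recent analyses of related bounds also go through oblique projectors~\cite{Dam,PN}.

Our proof compares the residual with itself, so no second approximation has to be built or estimated.
Only this step is offered as new.
The other ingredients are borrowed: the matrix form of the Pythagorean theorem is used in~\cite[Lemma~2.1]{BDM}, the splitting of the CUR error into a column part and a row part in~\cite{MD}, and the orthogonality of those two parts in~\cite[Remark~1]{DM}.
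Section~\ref{sec:cur} records what we need about orthogonal projectors.
Section~\ref{sec:theory} proves the theorem, compares the proof with earlier ones, and specializes the result to DEIM.
No proof below depends on a cited result.

\section{CUR Factorization}\label{sec:cur}

The matrices $\bC\bC^+$ and $\bR^+\bR$ are the orthogonal projectors onto the column space of $\bC$ and the row space of $\bR$, and
\[
 \bC\bU\bR=(\bC\bC^+)\,\bA\,(\bR^+\bR).
\]
When $\bC$ and $\bR$ have full rank, $\bC^+$ and $\bR^+$ are the one-sided inverses written $\bC^I$ and $\bR^I$ in~\cite{SE}.
We will not need to assume full rank.

If $\bPi$ is an orthogonal projector, then $\bM\bM^T=\bM\bPi\bM^T+\bM(\bI-\bPi)\bM^T$ for every $\bM$ of compatible size.
Taking norms gives the Pythagorean inequality
\begin{equation}\label{eq:pyth}
 \|\bM\|^2\le\|\bM\bPi\|^2+\|\bM(\bI-\bPi)\|^2 .
\end{equation}
From the SVD, the proof of~(\ref{eq:SE}) uses only that $\bV\in\IR^{m\times k}$ and $\bW\in\IR^{n\times k}$ have orthonormal columns, and that
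\begin{equation}\label{eq:tail}
 \|\bA(\bI-\bW\bW^T)\|=\|(\bI-\bV\bV^T)\bA\|=\sigma_{k+1}.
\end{equation}

\section{CUR Approximation Properties}\label{sec:theory}

A matrix that is zero in the columns $\bq$ ignores the rows $\bq$ of any matrix it multiplies.
The following lemma turns this observation into an estimate.

\begin{lemma}\label{lem:main}
Let $\bW\in\IR^{n\times k}$ have orthonormal columns, with $\bW(\bq,:)$ invertible and $\eta_q=\|\bW(\bq,:)^{-1}\|$.
If $\bF\in\IR^{m\times n}$ satisfies $\bF(:,\bq)=\mathbf{0}$, then
\[
 \|\bF\|\le\eta_q\,\|\bF(\bI-\bW\bW^T)\|.
\]
\end{lemma}

\begin{proof}
Let $\bW_0$ be $\bW$ with the rows $\bq$ set to zero, so that $\bF\bW=\bF\bW_0$.
For every unit vector $\bz\in\IR^k$,
\[
 \|\bW_0\bz\|^2=1-\|\bW(\bq,:)\bz\|^2\le1-\eta_q^{-2}.
\]
Hence $\|\bF\bW\bW^T\|^2=\|\bF\bW_0\|^2\le(1-\eta_q^{-2})\|\bF\|^2$, and~(\ref{eq:pyth}) with $\bPi=\bW\bW^T$ gives
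\begin{equation}\label{eq:self}
 \|\bF\|^2\le(1-\eta_q^{-2})\,\|\bF\|^2+\|\bF(\bI-\bW\bW^T)\|^2 .
\end{equation}
Cancel $\|\bF\|^2$ and multiply by $\eta_q^2$.
\end{proof}

The theorem follows by applying the lemma once to the columns and once to the rows.

\begin{theorem}\label{thm:main}
Let $\bA\in\IR^{m\times n}$ and $1\le k<\min\{m,n\}$.
Let $\bp$ and $\bq$ be any index vectors for which $\bV(\bp,:)$ and $\bW(\bq,:)$ are invertible.
Then $\bC=\bA(:,\bq)$, $\bR=\bA(\bp,:)$, and $\bU=\bC^+\bA\bR^+$ satisfy
\[
 \|\bA-\bC\bU\bR\|\le\sqrt{\eta_p^2+\eta_q^2}\;\sigma_{k+1}\le(\eta_p+\eta_q)\,\sigma_{k+1}.
\]
\end{theorem}

\begin{proof}
The columns $\bq$ of $(\bI-\bC\bC^+)\bA$ form the matrix $(\bI-\bC\bC^+)\bC=\mathbf{0}$.
Since $\|\bI-\bC\bC^+\|\le1$, Lemma~\ref{lem:main} and~(\ref{eq:tail}) give
\begin{equation}\label{eq:col}
 \|(\bI-\bC\bC^+)\bA\|\le\eta_q\,\|\bA(\bI-\bW\bW^T)\|=\eta_q\,\sigma_{k+1}.
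\end{equation}
The same statement for $\bA^T$, $\bV$, and $\bp$ reads
\begin{equation}\label{eq:row}
 \|\bA(\bI-\bR^+\bR)\|\le\eta_p\,\|(\bI-\bV\bV^T)\bA\|=\eta_p\,\sigma_{k+1}.
\end{equation}
Finally, (\ref{eq:pyth}) with $\bM=(\bA-\bC\bU\bR)^T$ and $\bPi=\bC\bC^+$ gives
\[
 \|\bA-\bC\bU\bR\|^2
 \le\|\bC\bC^+\bA(\bI-\bR^+\bR)\|^2+\|(\bI-\bC\bC^+)\bA\|^2
 \le(\eta_p^2+\eta_q^2)\,\sigma_{k+1}^2 .\qedhere
\]
\end{proof}

This completes the proof of~(\ref{eq:SE}).
Two extensions need no further argument.
First, the SVD entered only through the equalities that end~(\ref{eq:col}) and~(\ref{eq:row}).
For arbitrary $\bV$ and $\bW$ with orthonormal columns, and with $\eta_p$ and $\eta_q$ computed from them, we have therefore shown
\[
 \|\bA-\bC\bU\bR\|^2\le\eta_p^2\,\|(\bI-\bV\bV^T)\bA\|^2+\eta_q^2\,\|\bA(\bI-\bW\bW^T)\|^2 .
\]
This implies the bound for approximate singular vectors in~\cite[eq.~(4.3)]{SE}.
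Second, $\eta_q$ entered only through the inequality $\|\bW(\bq,:)\bz\|\ge\|\bz\|/\eta_q$.
Thus $\bq$ may contain more than $k$ distinct indices, provided $\bW(\bq,:)$ has rank $k$ and $1/\eta_q$ denotes its smallest singular value.
The same holds for $\bp$.

\medskip
\noindent{\bf A Sharpness Example:}
The constant that~(\ref{eq:self}) produces in~(\ref{eq:col}) cannot be reduced.
Take $c,s>0$ with $c^2+s^2=1$, let $t>1$, and put
\[
 \bA=\begin{bmatrix}t&0\\0&1\end{bmatrix}\begin{bmatrix}c&s\\-s&c\end{bmatrix},
 \qquad k=1,\qquad\bq=[1].
\]
Then $\sigma_2=1$ and $\eta_q=1/c$.
The left side of~(\ref{eq:col}) is the distance from the second column to the span of the first.
It equals $|\det\bA|/\|\bA(:,1)\|=t/\sqrt{t^2c^2+s^2}$, which tends to $\eta_q\sigma_2$ as $t\to\infty$.

\subsection{Comparison with earlier proofs}

The passage from~(\ref{eq:col}) and~(\ref{eq:row}) to the theorem is standard, so the proofs to compare are those of~(\ref{eq:col}).
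Write $\bQ=\bI(:,\bq)$ and $\bE=\bA(\bI-\bW\bW^T)$.
The arguments in~\cite{BDM,SE} introduce the oblique projector $\cQ=\bQ(\bW^T\bQ)^{-1}\bW^T$ and justify each link of the chain
\[
 \|\bA-\bC\bC^+\bA\|\le\|\bA(\bI-\cQ)\|=\|\bE(\bI-\cQ)\|
 \le\|\bE\|\,\|\bI-\cQ\|=\|\bE\|\,\|\cQ\|=\eta_q\,\sigma_{k+1}.
\]
The first link comes from least squares optimality in~\cite{BDM}, and from a second oblique projector in~\cite{SE}.
The fourth is a separate theorem, which both papers quote without proof.
A variant~\cite[eq.~(3.1)]{BDM} applies the Pythagorean inequality to $\bE(\bI-\cQ)$ instead.
It still needs the first two links, and it leaves a term $\|\bE\bQ(\bW^T\bQ)^{-1}\|$ to be estimated.
Submultiplicativity then gives the constant $(1+\eta_q^2)^{1/2}$, and a further computation is needed to reach $\eta_q$.

The rank-revealing QR route~\cite{Cha,HP} bounds the residual through an $(n-k)\times(n-k)$ block of the trailing right singular vectors.
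To arrive at $\eta_q$, it needs the fact that complementary diagonal blocks of an orthogonal matrix have the same smallest singular value, usually obtained from the CS decomposition.

Lemma~\ref{lem:main} replaces all of these steps by~(\ref{eq:self}), and its complete proof is about as long as the part of those arguments that remains once their auxiliary theorem is granted.
Its geometric content, a relation between the angles of two subspaces and of their complements, is classical and also underlies the projector identity~\cite{Szy}.
Indeed, the estimate that was previously imported is now a special case: taking $\bF=\bI-\cQ$ in the lemma gives $\|\bI-\cQ\|\le\eta_q$.

\subsection{The bound for DEIM indices}

Theorem~\ref{thm:main} does not depend on how the indices were chosen.
For completeness, we check that DEIM meets its hypothesis and bound the resulting constants.
The argument uses the connection with partially pivoted LU factorization described in~\cite{SE}, followed by a standard substitution estimate; compare~\cite[Lemma~2]{DM}.

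Let $\bv_1,\ldots,\bv_k$ be the columns of $\bV$.
At step $j$, DEIM subtracts from $\bv_j$ the combination of $\bv_1,\ldots,\bv_{j-1}$ that agrees with it in positions $p_1,\ldots,p_{j-1}$.
Calling the difference $\br_j$ (so $\br_1=\bv_1$), it chooses $p_j$ with $|\br_j(p_j)|=\|\br_j\|_\infty$.
The vector $\bq$ is obtained from $\bW$ in the same way.

\begin{lemma}\label{lem:deim}
If $\bV$ and $\bW$ have orthonormal columns, then DEIM is well defined, $\bV(\bp,:)$ and $\bW(\bq,:)$ are invertible, and
\[
 \eta_p<2^k\sqrt{m/3},\qquad\eta_q<2^k\sqrt{n/3}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\bV$.
Whenever $\br_j$ is defined it is nonzero, by linear independence, so we may set $\bell_j=\br_j/\br_j(p_j)$.
The vectors $\bell_1,\ldots,\bell_j$ have the same span as $\bv_1,\ldots,\bv_j$, and their rows $p_1,\ldots,p_j$ form a unit lower triangular matrix.
The combination required at the next step therefore exists and is unique.

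After $k$ steps, $\bL=[\bell_1,\ldots,\bell_k]=\bV\bT$ for some $\bT\in\IR^{k\times k}$, and no entry of $\bL$ exceeds one in magnitude.
Since $\bL(\bp,:)=\bV(\bp,:)\bT$ is unit lower triangular, $\bV(\bp,:)$ is invertible.
The matrix $\bG=[\bg_1,\ldots,\bg_k]\equiv\bV\,\bV(\bp,:)^{-1}$ has norm $\eta_p$ and satisfies $\bG\,\bL(\bp,:)=\bL$, that is,
\[
 \bg_j=\bell_j-\sum_{i>j}\bL(p_i,j)\,\bg_i .
\]
Downward induction on $j$ gives $\|\bg_j\|_\infty\le1+\sum_{i>j}2^{k-i}=2^{k-j}$.
Hence $\eta_p^2\le\|\bG\|_F^2\le m(4^k-1)/3$.
\end{proof}

These estimates imply the bounds $\eta_p<2^k\sqrt{mk/3}$ and $\eta_q<2^k\sqrt{nk/3}$ of~\cite[Lemma~4.4]{SE}.
With exact singular vectors and $k\le\operatorname{rank}(\bA)$, the factors $\bC$ and $\bR$ also have full rank, because $\bV^T\bC=\bS\,\bW(\bq,:)^T$ and $\bR\bW=\bV(\bp,:)\,\bS$ are invertible.

\section{Conclusions}

The Sorensen--Embree bound follows from two observations.
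The column residual vanishes at the selected indices, and erasing those rows of $\bW$ lowers its squared norm to at most $1-\eta_q^{-2}$.
The Pythagorean inequality converts these into the sharp one-sided estimate, and a second use of it joins the column and row estimates.

\end{document}
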